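\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\newcommand{\ind}{\mathbf 1}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\Lf}{L_{\mathrm f}}
\newcommand{\Ls}{L_{\mathrm s}}
\newcommand{\W}{\mathcal W}
\newcommand{\C}{\mathcal C}
\newcommand{\A}{\mathcal A}

\title{Queue-based CSMA on the fluid scale: metastable schedules,\\ and reflection on complete multipartite graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider Queue-based CSMA in which a node holding $x$ jobs has fugacity $(1+x)^a$. For every interference graph and every $a>0$, we identify the fluid limit started from positive queues, as long as all queues stay away from zero. It is the homogenized ODE for all such initial conditions if and only if $a\Gamma<1$, where $\Gamma$ is an explicit combinatorial barrier. Otherwise it is driven by a piecewise deterministic process on metastable sets of schedules. On complete multipartite graphs, $\Gamma$ is the size of the second largest part. For these graphs and $a\Gamma<1$ we also identify the reflection at zero, and prove convergence to a deterministic limit for all times, all initial conditions and all positive arrival rates. This covers the complete graph for $a<1$ and the square for $a<1/2$.
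\end{abstract}

\tableofcontents

\section{Introduction}

Queue-based CSMA (QB-CSMA) is a distributed way to schedule queues that sit on the nodes of an interference graph. Neighbours cannot be served together, and a node with a longer queue holds the channel for longer. We study its fluid limits when the fugacities are polynomial with exponent $a$.

Our starting point is a pair of theorems of Castiel \cite{Cas}. The first (Theorem 2.3 there) gives convergence to a homogenized ODE on a general graph, until a queue vanishes. It assumes $2a\beta<1$, where $\beta$ is the exponent in a lower bound on the spectral gap of the schedule. The second (Theorem 2.4 there) gives convergence for all times on the complete graph, when $a<1/2$. We strengthen both.
\begin{itemize}
\item Theorem \ref{thm:main} removes the assumption on $a$ from the first result: on any graph, it identifies the limit as long as the queues stay positive. It also shows that the exact range of validity of the homogenized ODE is $a\Gamma<1$, for a combinatorial constant $\Gamma\le\beta$.
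\item Theorem \ref{thm:beyond} extends the second result to all complete multipartite graphs, in the whole range $a\Gamma<1$. Here some queues may stay empty while others are macroscopic, and the limit follows a new equation on each face of the orthant.
\end{itemize}
For other graphs, or for $a\Gamma\ge1$, we do not describe the limit after a queue has vanished.

\subsection{Motivation and context}

QB-CSMA was introduced in \cite{RSS} as a local imitation of the Max-Weight algorithm \cite{TE}. The stability results of \cite{SS,GS} concern sub-polynomial fugacities. Polynomial ones are expected to give shorter delays, but they slow the schedule down.

Ghaderi, Borst and Whiting \cite{GBW} study this trade-off in a closely related model. They derive the homogenized ODE heuristically when $a$ is below the inverse of the independence number, and they point to empty queues as the main obstacle to a full description. Their rigorous results concern random fluid limits for $a>1$ on a six-node graph. Heavy traffic on the complete graph is treated in \cite{CBMSW} for $a<1/2$. Both \cite[Section 8]{CBMSW} and \cite[Section 6]{Cas} single out the square, with some queues at zero, as being beyond their methods. Theorem \ref{thm:beyond} settles the fluid limit of this example for $a<1/2$.

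\subsection{Polling and metastability}

On a complete multipartite graph the network is a polling system whose stations are the parts. For fixed activation rates, transition and mixing times on these graphs are computed in \cite{ZBL1,ZBL2}, where the role of the second largest part appears. For queue-based rates on bipartite graphs, \cite{BHNS1,BHNS2} find three regimes for the time of a first transition. The threshold in Theorem \ref{thm:main} reflects the same competition between transition times and the fluid time scale. Our wells are a case of the cycles of Freidlin and Wentzell \cite{FW}, and we use trace chains and capacities as in \cite{BL}.

\subsection{Stochastic averaging principle}

Homogenization is obtained in \cite{CBMSW,Cas} from a Poisson equation and a bound on the associated martingale. We also use such an equation, with one boundary point in each well. We insert it in a perturbed test function argument in the style of \cite{EK}, which only involves expectations. Averaging with several invariant measures for the fast process has been studied for other models, see for instance \cite{GOPS}.

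Near the boundary we use the occupation measures of Kurtz \cite{Kur} and Hunt and Kurtz \cite{HK}. As noted in \cite{CBMSW}, this method only shows that the limit is some mixture of invariant measures. Our main task is to find the weights of the mixture. We do so by balancing the changes of ownership of the channel, on the smaller scale at which they occur.

\subsection{Organization of the paper}

Section \ref{sec:results} defines the limits and states the theorems. Theorem \ref{thm:main} is proved in Section \ref{sec:general}. Section \ref{sec:multi} reduces Theorem \ref{thm:beyond} to three lemmas, which are proved in Section \ref{sec:sharing}. The deterministic uniqueness result is in Appendix \ref{app}.

\subsection{Notations and model description}

The model is that of \cite{Cas}. Let $G$ be a simple graph on a set $V$ of $n$ nodes, with arrival rates $\lambda_v>0$. Let $S$ be the family of its stable sets, identified with vectors of $\{0,1\}^V$, and let $\mathbf 0$ be the empty one. Let $\Upsilon$ be the largest size of a stable set and $S^*=\{\sigma\in S:|\sigma|=\Upsilon\}$. For $a>0$ put
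\[
\Psi_-(x)=\frac1{1+(1+x)^a},\qquad \Psi_+(x)=1-\Psi_-(x)\in[1/2,1],\qquad x\ge 0 .
\]
The Markov process $(Q,\sigma)$ on $\N^V\times S$ has generator $L=\Ls+\Lf$. Under $\Ls$, the queue $Q_v$ increases by one at rate $\lambda_v$ and decreases by one at rate $\sigma_v\ind_{Q_v>0}$. Under $\Lf=\Lf^Q$, an active node $v$ deactivates at rate $\Psi_-(Q_v)$, and an inactive node $v$ with no active neighbour activates at rate $\Psi_+(Q_v)$.

Write $q^{a\sigma}=\prod_{v\in\sigma}q_v^a$. For frozen $x\in\R_+^V$, the generator $\Lf^x$ is reversible for $\pi^x(\sigma)\propto(1+x)^{a\sigma}$. We consider deterministic initial states depending on $N$, and set
\[
Q^N(t)=\frac{Q(Nt)}N,\qquad \sigma^N(t)=\sigma(Nt),\qquad \tau^\epsilon(f)=\inf\{t\ge0:\min_vf_v(t)\le\epsilon\}.
\]
Constants $c,C$ do not depend on $N$.

\section{Main results and heuristic}\label{sec:results}

\subsection{Limiting processes}

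\subsubsection{General graph}

A path in $S$ adds or removes one node at each step. Define the barriers
\[
\Delta(\sigma,\rho)=\min_{\text{paths from $\sigma$ to $\rho$}}\ \max_{\eta\text{ on the path}}\big(|\sigma|-|\eta|\big),
\qquad
\Gamma=\max_{\sigma\in S,\ \rho\in S^*}\Delta(\sigma,\rho)\le\Upsilon .
\]
Let $d=\lceil1/a\rceil$, so that $a(d-1)<1\le ad$. Let $\C(\sigma)=\{\rho:\Delta(\sigma,\rho)<d\}$. This is the connected component of $\sigma$ among the stable sets of size greater than $|\sigma|-d$. If $\sigma$ has maximal size in $\C(\sigma)$, we call $\{\rho\in\C(\sigma):|\rho|=|\sigma|\}$ a \emph{well}. Let $\W_1,\dots,\W_J$ be the wells. Choose $b_i\in\W_i$, and put $B=\{b_1,\dots,b_J\}$ and $\C_i=\C(b_i)$.

Let $h^x_j(\sigma)$ be the probability that $b_j$ is the first point of $B$ visited by the frozen chain $\Lf^x$ started from $\sigma$, time $0$ included. Put $\theta^x_{ij}=\Lf^xh^x_j(b_i)$. For $q\in(0,\infty)^V$, let $\pi^q_i$ be the probability on $\W_i$ proportional to $q^{a\sigma}$, and let $\bar\pi^q_i\in[0,1]^V$ be its mean. Set
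\[
\gamma_{ij}(q)=\pi_i^q(b_i)\lim_{N\to\infty}N\theta^{Nq}_{ij}\quad(j\ne i),\qquad
p_j(q,\sigma)=\lim_{N\to\infty}h^{Nq}_j(\sigma).
\]
By Lemma \ref{lem:frozen}, these limits exist, and $\gamma_{ij}=0$ unless $1/a$ is an integer.

\begin{definition}\label{def:pdmp}
Given $q^0\in(0,\infty)^V$ and $\sigma^0\in S$, the process $(q,\iota)$ starts from $(q^0,j)$ with probability $p_j(q^0,\sigma^0)$. While $\iota=i$, it follows $q'=\lambda-\bar\pi^q_i$, and $\iota$ jumps to $j$ at rate $\gamma_{ij}(q)$. It is run until $q$ leaves $(0,\infty)^V$.
\end{definition}

Let $\bar\pi^q$ be the mean of the probability on $S^*$ proportional to $q^{a\sigma}$. As in \cite{Cas}, $q^*$ is the solution of $q'=\lambda-\bar\pi^q$ started from $q^0$, and $T_{\rm ext}(q^0)$ is its exit time from $(0,\infty)^V$.

\subsubsection{Complete multipartite graph}

Suppose that $V$ is split into $K\ge2$ parts $V_1,\dots,V_K$, of sizes $n_1\ge\dots\ge n_K\ge1$, and that two nodes interfere exactly when they lie in different parts. Every path between non-empty schedules of different parts goes through $\mathbf 0$, so $\Gamma=n_2$.

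The \emph{isolated chain} of $v$ is the process $(Q_v,\sigma_v)$ for the graph reduced to the node $v$. It has an invariant probability $\mu_v$ when $\lambda_v<1$ (Lemma \ref{lem:isolated}). For $\emptyset\ne P\subset V_k$, let $\lambda^*(P)=\max_{v\in V_k\setminus P}\lambda_v$, with $\max\emptyset=0$. If $\lambda^*(P)<1$, run independent stationary isolated chains at the nodes of $V_k\setminus P$. With $\zeta$ an independent exponential variable of rate $|P|$, define
\begin{align}
e(P)&=1-\E\exp\Big(-(n-n_k)\int_0^\zeta\ind\{\sigma_v(s)=0\text{ for all }v\in V_k\setminus P\}\dd s\Big)>0,\label{eq:e}\\
\kappa(P)&=\frac{n_k(n-n_k)}{n|P|}\cdot\frac{1-\lambda^*(P)}{e(P)} .\label{eq:kappa}
\end{align}
In particular $e(V_k)=(n-n_k)/n$ and $\kappa(V_k)=1$. If $\lambda^*(P)\ge1$ we set $\kappa(P)=1$; this value plays no role.

For $q\in\R_+^V$, let $P_k(q)=\{v\in V_k:q_v>0\}$ and $m(q)=\max_k|P_k(q)|$. For $q\neq0$, call part $k$ \emph{full} if $|P_k(q)|=m(q)$. \emph{Rank} the nodes of $V_k$ by listing first $P_k(q)$, and then the other nodes by non-increasing arrival rate. Let $r_k(q)$ be the arrival rate of the node of rank $m(q)+1$, or $0$ if $n_k\le m(q)$. Put $r=\sum_kr_k$. The \emph{share} of part $k$ is $\phi_k(0)=r_k(0)$ and, for $q\ne0$,
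\begin{equation}\label{eq:phi}
\phi_k(q)=r_k(q)+\big(1-r(q)\big)\frac{w_k(q)}{\sum_lw_l(q)},\qquad
w_k(q)=\begin{cases}\kappa(P_k(q))\prod_{v\in P_k(q)}q_v^a&\text{if $k$ is full,}\\0&\text{otherwise.}\end{cases}
\end{equation}

\begin{definition}\label{def:fluid}
A \emph{fluid solution} is a Lipschitz function $q:\R_+\to\R_+^V$ such that, for almost every $t$, we have $r(q(t))\le1$ and, for all $k$ and $v\in V_k$,
\begin{equation}\label{eq:fluid}
q_v'(t)=\begin{cases}\lambda_v-\phi_k(q(t))&\text{if }q_v(t)>0,\\ \big(\lambda_v-\phi_k(q(t))\big)^+&\text{if }q_v(t)=0.\end{cases}
\end{equation}
\end{definition}

\begin{lemma}\label{lem:unique}
Two fluid solutions with the same initial value coincide.
\end{lemma}

\subsection{Main results}

\begin{theorem}\label{thm:main}
Let $G$ be any graph and $a>0$. Assume that $Q^N(0)\to q^0\in(0,\infty)^V$ and $\sigma(0)=\sigma^0$, and let $q$ be as in Definition \ref{def:pdmp}. For all but countably many $\epsilon\in(0,\min_vq^0_v)$,
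\[
Q^N\big(\cdot\wedge\tau^\epsilon(Q^N)\big)\Rightarrow q\big(\cdot\wedge\tau^\epsilon(q)\big)
\]
for the topology of uniform convergence on compact time sets. Moreover:
\begin{enumerate}
\item[(i)] If $a\Gamma<1$, then $Q^N\to q^*$ in probability, uniformly on compact subsets of $[0,T_{\rm ext}(q^0))$.
\item[(ii)] If $a\Gamma\ge1$, then for every $\lambda$ there are $q^0$ and $\sigma^0$ for which the convergence in (i) fails.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:beyond}
Let $G$ be complete multipartite, $an_2<1$ and $\lambda\in(0,\infty)^V$. Assume that $Q^N(0)\to q^0\in[0,\infty)^V$, with arbitrary initial schedules. There is a unique fluid solution $q$ with $q(0)=q^0$, and $Q^N\to q$ in probability, uniformly on compact subsets of $[0,\infty)$.
\end{theorem}

On $(0,\infty)^V$, equation \eqref{eq:fluid} reads $q'=\lambda-\bar\pi^q$. By Theorem \ref{thm:main}(ii), the condition $an_2<1$ therefore cannot be weakened.

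\begin{remark}
The exponent $\beta>0$ of \cite{Cas} is any number such that the spectral gap of $\Lf^x$ is at least $c\|1+x\|_\infty^{-a\beta}$ for all $x$. It satisfies $\beta\ge\Gamma$, so (i) at least doubles the range of exponents. Indeed, suppose that $\Gamma=\Delta(\sigma,\rho)\ge1$ with $\rho\in S^*$, and take all queues equal to $N$. The indicator of $\{\eta:\Delta(\sigma,\eta)<\Gamma\}$ has Dirichlet form $O(\pi(\sigma)N^{-a\Gamma})$, and its variance is at least $\pi(\sigma)\pi(\rho)\ge c\,\pi(\sigma)$.
\end{remark}

\begin{remark}
On the complete graph, $\phi_v(q)=q_v^a/\sum_uq_u^a$ for $q\ne0$, and $r(0)=\sum_v\lambda_v$. Theorem \ref{thm:beyond} then gives the limit of \cite[Theorem 2.4]{Cas} for all $a<1$. For $a\ge1$ the wells are the single nodes, and $\gamma_{ij}(q)=1/(nq_i)$ when $a=1$.

On the square, with parts $\{1,3\}$ and $\{2,4\}$, consider the face $q_3=q_4=0<\min(q_1,q_2)$. If $\lambda_3+\lambda_4>1$, the limit spends zero time on it. Otherwise, on this face, the share of $\{1,3\}$ is
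\[
\lambda_3+(1-\lambda_3-\lambda_4)\frac{\kappa(\{1\})q_1^a}{\kappa(\{1\})q_1^a+\kappa(\{2\})q_2^a}.
\]
\end{remark}

Formula \eqref{eq:phi} can be read heuristically as follows. A part with $m$ macroscopic queues holds the channel for a time of order $N^{am}$. Its other nodes accumulate jobs while they wait, and then block the channel until these jobs are cleared. This accounts for $r_k$. The remaining capacity depends on how easily each part loses the channel. When all the nodes of $P$ happen to be inactive, $e(P)$ is the chance that another part takes over before one of them comes back.

\subsection{Preliminary results}

The total jump rate is bounded. Hence, for $F$ with bounded jumps and bounded stopping times $s_0\le\tau$, Dynkin's formula gives
\begin{equation}\label{eq:dynkin}
\int_{s_0}^\tau LF\dd s=F(\tau)-F(s_0)-M,\qquad \E M=0,\qquad \E M^2=\E\int_{s_0}^\tau\sum_{\rm jumps}(\text{rate})\,(\text{jump of }F)^2\dd s,
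\end{equation}
where $F(s)$ is the value of $F$ along the process. Taking $F=Q_v$ and using Doob's inequality, we get
\begin{equation}\label{eq:mart}
Q^N_v(t)=Q^N_v(0)+\int_0^t\big(\lambda_v-\sigma_v^N\ind_{Q^N_v>0}\big)\dd s+M_v^N(t),\qquad \E\sup_{t\le T}M_v^N(t)^2=O(1/N).
\end{equation}
As in \cite{Cas}, it follows that $(Q^N)$ is tight and that its limit points are Lipschitz.

\begin{lemma}\label{lem:isolated}
The isolated chain of $v$ has an invariant probability $\mu_v$ if and only if $\lambda_v<1$. In that case $\mu_v$ is unique, has full support, and $\mu_v(\sigma_v=1,x_v>0)=\lambda_v$.
\end{lemma}
\begin{proof}
The chain is irreducible. If $\lambda_v<1$, the drift of $x_v+2(1-\sigma_v)$ is at most $\lambda_v-1+2\Psi_-(x_v)$ for $x_v>0$, and Foster's criterion applies. If $\mu_v$ exists, then $\lambda_v\mu_v(x_v=j)=\mu_v(x_v=j+1,\sigma_v=1)$ for all $j$. Summing over $j$ gives the identity, and full support forces $\lambda_v<1$.
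\end{proof}

\begin{lemma}\label{lem:wells}
The sets $\C_i$ are disjoint, and every $\C(\sigma)$ meets $B$. We have $J=1$ if and only if $a\Gamma<1$, and then $\W_1=S^*$.
\end{lemma}
\begin{proof}
If $\C_i$ meets $\C_j$ and $|b_i|\le|b_j|$, then $\C_j\subset\C_i$. So $b_j\in\W_i$ and $i=j$. If $\sigma$ is in no well, then $\C(\sigma)$ contains a larger $\rho$, and $\C(\rho)\subset\C(\sigma)$. The second claim follows by downward induction on $|\sigma|$.

Each element of $S^*$ lies in a well. If $J=1$, then $\W_1=S^*$ and $b_1$ may be any of its elements, so the second claim gives $\Gamma<d$. If $\Gamma<d$, every $\C(\sigma)$ contains $S^*$, which is thus the only well. Finally, $\Gamma<d$ is equivalent to $a\Gamma<1$.
\end{proof}

\section{General interference graph, Theorem \ref{thm:main}}\label{sec:general}

\subsection{Estimates on the frozen schedule}

Let $g^x(\sigma,\rho)$ be the mean time that the frozen chain started from $\sigma$ spends in $\rho$ before hitting $B$. For $\rho\notin B$,
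\begin{equation}\label{eq:green}
\Lf^xg^x(\cdot,\rho)=-\ind_{\{\rho\}}+\sum_iG_i^x(\rho)\ind_{\{b_i\}},\qquad G^x_i(\rho)=\sum_\eta\Lf^x(b_i,\eta)g^x(\eta,\rho).
\end{equation}
We use the following consequence of the spanning forest formulas \cite[Chapter 6, Section 3]{FW}, \cite{PT}. For an irreducible finite chain with a given transition graph, each hitting probability $h_j(\sigma)$ and each Green function $g(\sigma,\rho)$ is either identically zero or a ratio of two polynomials in the jump rates with non-negative coefficients.

\begin{lemma}\label{lem:frozen}
Let $x=Nq$. The following hold as $N\to\infty$, uniformly for $q$ in a compact subset of $(0,\infty)^V$.
\begin{enumerate}
\item[(a)] Moving $x$ by $O(1)$ multiplies $h^x_j(\sigma)$ and $g^x(\sigma,\rho)$ by $1+O(1/N)$.
\item[(b)] $g^x=O(N^{a(d-1)})$, and $h_i^x\to1$ on $\C_i$.
\item[(c)] $h_j^x(\sigma)$ and $N\theta^x_{ij}$ converge to smooth functions of $q$. The latter limit is zero unless $ad=1$.
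\item[(d)] For $\rho\notin B$, $G_i^x(\rho)\to\pi^q_i(\rho)/\pi_i^q(b_i)$, where $\pi_i^q(\rho)=0$ if $\rho\notin\W_i$.
\end{enumerate}
\end{lemma}
\begin{proof}
We drop $x$ from the notation. Such a move multiplies each rate by $1+O(1/N)$, so (a) follows from the forest formulas.

Let $\mathcal E(f)=-\pi(f\Lf f)$ be the Dirichlet form. The conductance of the edge between $\eta$ and $\eta\cup\{v\}$ is $\pi(\eta)\Psi_+(x_v)$, and $\pi(\eta)/\pi(\rho)$ is of exact order $N^{a(|\eta|-|\rho|)}$. The Cauchy--Schwarz inequality along a path in $\C(\rho)$ gives
\begin{equation}\label{eq:path}
\pi(\rho)\big(f(\rho)-f(\eta)\big)^2\le CN^{a(d-1)}\mathcal E(f),\qquad\eta\in\C(\rho).
\end{equation}
An edge leaving $\C_i$ has its lower end of size $|b_i|-d$, so
\begin{equation}\label{eq:cut}
\mathcal E(\ind_{\C_i})\le C\pi(b_i)N^{-ad}.
\end{equation}

The function $f=g(\cdot,\rho)$ vanishes on $B$, is maximal at $\rho$, and has $\mathcal E(f)=\pi(\rho)g(\rho,\rho)$. Applying \eqref{eq:path} with $\eta\in B\cap\C(\rho)$ bounds $g$. Next, $h_i$ minimizes $\mathcal E$ among functions with the same values on $B$, and $\ind_{\C_i}$ is one of them. Thus
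\[
\pi(b_i)\sum_{j\ne i}\theta_{ij}=\mathcal E(h_i)\le C\pi(b_i)N^{-ad}.
\]
With $\rho=b_i$ in \eqref{eq:path}, this gives $(1-h_i)^2\le CN^{-a}$ on $\C_i$, which completes (b).

We have $\Psi_+(Nq_v)\to1$ and $N^a\Psi_-(Nq_v)\to q_v^{-a}$. By the forest formulas, each of $h_j(\sigma)$ and $\theta_{ij}$, $j\neq i$, is either zero or uniformly equivalent to $N^{-a\ell}\varphi(q)$, for an integer $\ell$ and a smooth positive $\varphi$. We have $\ell\ge0$ for $h_j$ and $\ell\ge d$ for $\theta_{ij}$. Since $\sum_j\theta_{ij}=0$, this proves (c).

By reversibility,
\[
\pi(b_i)G_i(\rho)=\pi(\rho)\sum_\eta g(\rho,\eta)\Lf(\eta,b_i)=\pi(\rho)h_i(\rho).
\]
With (b), this gives (d) for $\rho\in\C_i$. For $\rho\notin\C_i$, let $f(\eta)$ be the probability of leaving $\C_i$ before hitting $b_i$, starting from $\eta$. Then $g(\eta,\rho)\le CN^{a(d-1)}f(\eta)$. The Dirichlet principle and \eqref{eq:cut} give $\Lf f(b_i)=\mathcal E(f)/\pi(b_i)\le CN^{-ad}$. Hence $G_i(\rho)=O(N^{-a})$.
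\end{proof}

\subsection{Localization and homogenization}

Fix $T>0$, $C_-\in(0,\min_vq^0_v)$ and $C_+>\|q^0\|_\infty+T\|\lambda\|_\infty+1$. Let $\chi:\R\to(0,\infty)$ be smooth, equal to the identity on $[C_-,C_+]$, and constant near $\pm\infty$. We modify the process as follows. Queues take values in $\mathbb Z$ and are served at rate $\sigma_v$, and the schedule moves according to $\Lf^x$ with $x_v=N\chi(Q_v/N)$. In the limiting process we evaluate the coefficients at $(\chi(q_v))_v$. Nothing changes until the scaled queues leave $[C_-,C_+]^V$.

We work with the modified processes and leave $\chi$ implicit. Lemma \ref{lem:frozen} now holds uniformly over all states. We call a function \emph{regular} if it is smooth and all its derivatives, including the function itself, are bounded.

\begin{lemma}\label{lem:homog}
Let $\Phi(s,q,\sigma)$ be regular in $(s,q)\in[0,t]\times\R^V$, with $\sum_\sigma\pi_i^q(\sigma)\Phi(s,q,\sigma)=0$ for all $i,s,q$. Then $\E\int_0^t\Phi(s,Q^N(s),\sigma^N(s))\dd s\to0$, uniformly in the initial state.
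\end{lemma}
\begin{proof}
Let $F=\sum_{\rho\notin B}\Phi(s,Q/N,\rho)g^x(\sigma,\rho)$. By Lemma \ref{lem:frozen}(a) and (b), each of $F$, $\partial_sF$ and $N\Ls F$ is $O(N^{a(d-1)})=o(N)$. By \eqref{eq:green}, Lemma \ref{lem:frozen}(d) and the centring assumption, $\Lf F=-\Phi+o(1)$. So $(\partial_s+NL)(F/N)=-\Phi+o(1)$ and $F/N=o(1)$. Take expectations in Dynkin's formula.
\end{proof}

In particular, the fluid time spent outside the wells tends to zero in mean.

\subsection{Proof of Theorem \ref{thm:main}}

Write $f_i(q)=f(q,i)$. The limiting process has generator
\[
(\mathcal Gf)_i=(\lambda-\bar\pi_i^q)\cdot\nabla f_i+\sum_{j\ne i}\gamma_{ij}(q)(f_j-f_i).
\]
Its coefficients are regular. Expanding its semigroup $P_t$ according to the number of jumps shows that, for regular $f$, the function $u(s)=P_{t-s}f$ is regular in $(s,q)$ and solves $\partial_su+\mathcal Gu=0$. Define
\[
\Pi_Nf(Q,\sigma)=\sum_jf_j(Q/N)h_j^x(\sigma).
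\]
With $q=Q/N$,
\begin{align*}
(\partial_s+NL)\Pi_Nu={}&\sum_jh_j^x(\sigma)\big[(\lambda-\sigma)\cdot\nabla u_j-(\mathcal Gu)_j\big]+\sum_ju_j\,N\Ls h_j^x(\sigma)\\
&+\sum_i\ind_{\sigma=b_i}\sum_{j\ne i}N\theta_{ij}^x(u_j-u_i)+O(1/N).
\end{align*}
All terms are bounded, by Lemma \ref{lem:frozen}. Let $\sigma\in\W_i$. For $j\ne i$ we have $h_j^x(\sigma)\to0$ and $N\Ls h_j^x(\sigma)=O(h_j^x(\sigma))\to0$. As $\sum_jh_j^x=1$, also $N\Ls h_i^x(\sigma)\to0$. So on $\W_i$ the right-hand side equals
\[
(\bar\pi_i^q-\sigma)\cdot\nabla u_i+\Big(\frac{\ind_{\sigma=b_i}}{\pi_i^q(b_i)}-1\Big)\sum_{j\ne i}\gamma_{ij}(q)(u_j-u_i)+o(1).
\]
The main term is regular and centred under $\pi_i^q$. Let $P^N_t$ be the semigroup of $(Q,\sigma)$ at time $Nt$. Lemma \ref{lem:homog} and Dynkin's formula give
\[
\|P^N_t\Pi_Nf-\Pi_NP_tf\|_\infty\to0 .
\]
We have $\Pi_N1=1$, and $\Pi_N(\varphi f)=\varphi(Q/N)\Pi_Nf$ when $\varphi$ depends on $q$ only. By the Markov property and induction, for regular $\varphi_1,\dots,\varphi_\ell$ and times $t_1<\dots<t_\ell$,
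\[
\E\prod_{i}\varphi_i(Q^N(t_i))\to\sum_jp_j(q^0,\sigma^0)\,\E_{(q^0,j)}\prod_i\varphi_i(q(t_i)).
\]
With tightness, this proves $Q^N\Rightarrow q$ for the modified processes.

The probability of reaching $C_+$ before $T$ tends to zero. For all but countably many $\epsilon>C_-$, stopping at $\tau^\epsilon$ is almost surely continuous at $q$ \cite[Chapter VI, Sections 2 and 3]{JS}. As $C_-$ and $T$ are arbitrary, the first claim follows.

If $a\Gamma<1$, Lemma \ref{lem:wells} gives $q=q^*$. For $T<T_{\rm ext}(q^0)$, choosing $\epsilon$ with $\tau^\epsilon(q^*)>T$ proves (i).

If $a\Gamma\ge1$, then $J\ge2$. Fix $\rho\in S^*$ and a well $\W_i$ that does not contain $\rho$. Then $\sum_{v\in\rho}\bar\pi_i^q(v)\le\Upsilon-1$ for all $q$. Take $q^0$ equal to $M$ on $\rho$ and to $1$ elsewhere. As $M\to\infty$, $\sum_{v\in\rho}\bar\pi^{q^0}(v)\to\Upsilon$. So for large $M$ and $\sigma^0=b_i$, the paths $q$ and $q^*$ almost surely have different derivatives at $0$. This proves (ii).\qed

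\section{Complete multipartite interference graph}\label{sec:multi}

From now on the assumptions of Theorem \ref{thm:beyond} are in force, and we return to the original process.

\subsection{Occupation measures}

The \emph{owner} $\xi(s)\in\{1,\dots,K\}$ is the part of the most recently active node. Its initial value is arbitrary if $\sigma(0)=\mathbf 0$. The triple $(Q,\sigma,\xi)$ is Markov, and we still call its generator $L$. While $\xi=k$, the nodes of $V_k$ move as independent isolated chains. The owner can change only when $\sigma=\mathbf 0$.

Let $E=(\N\cup\{\infty\})\times\{0,1\}$, a compact space. Extend the isolated chains to $E$ by setting $\infty\pm1=\infty$, $\Psi_+(\infty)=1$ and $\Psi_-(\infty)=0$. For $U\subset V$, put $Z_U=(Q_v,\sigma_v)_{v\in U}$, and let $\A_U$ be the generator of the independent isolated chains indexed by $U$. It is a bounded operator on $C(E^U)$. Points of $E^U$ are written $(x_v,\sigma_v)_{v\in U}$. Define
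\[
\nu_k^N(\mathrm dt,\mathrm dz)=\ind_{\xi(Nt)=k}\,\delta_{Z_{V_k}(Nt)}(\mathrm dz)\dd t .
\]
The sequence $(Q^N,\nu_1^N,\dots,\nu^N_K)$ is tight, for weak convergence of the measures on bounded time intervals. We pass to a convergent subsequence and, by Skorokhod's representation theorem, assume almost sure convergence. The limit has the form $(q,\nu_{1,t}\dd t,\dots,\nu_{K,t}\dd t)$. The masses $Y_k(t)$ of the measures $\nu_{k,t}$ sum to $1$. All statements about the limit below hold almost surely. From \eqref{eq:mart}, for $v\in V_k$ and almost every $t$,
\begin{equation}\label{eq:balance}
q_v'(t)=\lambda_v-\nu_{k,t}(\sigma_v=1,x_v>0)\ge\lambda_v-Y_k(t).
\end{equation}
Also $q_v'=0$ almost everywhere on $\{q_v=0\}$.

We localize as follows. A \emph{window} for a non-empty set $P\subset V$ is given by rationals $0\le t_1<t_2$ and $\epsilon>0$. We put
\[
\tau=Nt_2\wedge\inf\{s\ge Nt_1:\min_{v\in P}Q_v(s)<\epsilon N\},\qquad
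\langle F\rangle=\int_{Nt_1}^\tau F(s)\dd s,\qquad I=\langle\ind_{\sigma=\mathbf 0}\rangle .
\]
The window is \emph{valid} on the event that $q_v>\epsilon$ on $[t_1,t_2]$ for all $v\in P$. On this event $\tau=Nt_2$ for large $N$. There are countably many windows. So an identity between integrals over all valid windows yields an identity at almost every time at which $q$ is positive on $P$.

\begin{lemma}\label{lem:idle}
Let $P\subset V_k$ have size $m\ge1$. In a window for $P$, or for a larger set,
\[
T_j:=\E\big\langle\ind\{\sigma\subset V_k,\ |\sigma\cap P|=j\}\big\rangle\le C\big(N^{1-a(m-j)}+1\big),\qquad0\le j\le m .
\]
In particular $\E I\le C(N^{1-am}+1)$.
\end{lemma}
\begin{proof}
For $1\le j\le m$, the function $F=\ind\{|\sigma\cap P|\ge j\}$ satisfies, in the window,
\[
LF\ge\tfrac12\ind\{\sigma\subset V_k,\ |\sigma\cap P|=j-1\}-CN^{-a}\ind\{|\sigma\cap P|=j\}.
\]
Since $\E\langle LF\rangle\le1$, we get $T_{j-1}\le2+CN^{-a}T_j$. Finally $T_m\le CN$ and $\E I\le T_0$.
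\end{proof}

For $A\subset V_k$ such that $\lambda_v<1$ on $V_k\setminus A$, let
\[
\mu^A=\bigotimes_{v\in A}\delta_{(\infty,1)}\otimes\bigotimes_{v\in V_k\setminus A}\mu_v .
\]

\begin{lemma}\label{lem:mixture}
For almost every $t$ with $q(t)\ne0$, we have $\nu_{k,t}=\sum_{A\subset V_k}y_{k,A}(t)\mu^A$ with $y_{k,A}(t)\ge0$. Here $y_{k,A}(t)=0$ unless $A\supset P_k(q(t))$ and $\lambda_v<1$ on $V_k\setminus A$. Moreover, for $v\in V_k$,
\begin{equation}\label{eq:qy}
q_v'=\lambda_v-Y_k+(1-\lambda_v)\sum_{A\not\ni v}y_{k,A}.
\end{equation}
\end{lemma}
\begin{proof}
Take a window for a single node, so that $\E I=o(N)$. For $f\in C(E^{V_k})$, the function $F=\ind_{\xi=k}f(Z_{V_k})$ satisfies
\[
LF=\ind_{\xi=k}\A_{V_k}f(Z_{V_k})+O(\ind_{\sigma=\mathbf 0}).
\]
By \eqref{eq:dynkin}, $\langle LF\rangle/N\to0$ in $L^2$. Letting $f$ range over a countable dense set, we find that $\nu_{k,t}$ is invariant for $\A_{V_k}$, for almost every $t$ with $q(t)\ne0$.

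The sets $\{z:x_v=\infty\text{ exactly for }v\in A\}$ partition $E^{V_k}$, and the chain cannot leave any of them. On such a set the coordinates in $A$ are absorbed at $(\infty,1)$, and the others form an irreducible chain. By Lemma \ref{lem:isolated}, there is an invariant probability on this set only if $\lambda_v<1$ on $V_k\setminus A$, and it is then $\mu^A$. For almost every $t$ with $q_v(t)>0$, the measure $\nu_{k,t}$ is carried by $\{x_v=\infty\}$. Equation \eqref{eq:qy} follows from \eqref{eq:balance} and Lemma \ref{lem:isolated}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:beyond}}

Three lemmas determine the shares $Y_k$. The first orders the microscopic queues inside a part.

\begin{lemma}\label{lem:order}
Let $u\neq v$ be in $V_k$, with $\lambda_u\le\lambda_v$. For almost every $t$ with $q(t)\ne0$ and $q_u(t)=0$, we have $y_{k,A}(t)=0$ whenever $u\in A$ and $v\notin A$.
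\end{lemma}

The second says that a part with too few long queues cannot hold the channel.

\begin{lemma}\label{lem:short}
Let $m\ge1$ and $A\subset V_l$, with $|A|\le m$ and $a|A|<1$. Then $y_{l,A}(t)=0$ for almost every $t$ such that $m(q(t))\ge m$ and $|A\cap P_l(q(t))|<m$.
\end{lemma}

The third compares two parts with the same number of macroscopic queues.

\begin{lemma}\label{lem:flux}
Let $k\ne l$, and let $P\subset V_k$ and $P'\subset V_l$ have the same size $m\ge1$, with $\lambda^*(P)<1$ and $\lambda^*(P')<1$. For almost every $t$ at which $q$ is positive on $P\cup P'$,
\[
\frac{(1-\lambda^*(P))\,y_{k,P}(t)}{\kappa(P)\prod_{v\in P}q_v(t)^a}=\frac{(1-\lambda^*(P'))\,y_{l,P'}(t)}{\kappa(P')\prod_{v\in P'}q_v(t)^a}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:beyond}]
We show that $q$ is a fluid solution. This gives existence. By Lemma \ref{lem:unique} all limit points then coincide, which gives the convergence. We work at a time $t$ outside the null sets above, and omit it from the notation.

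If $q=0$, then \eqref{eq:balance} gives $Y_k\ge\max_{v\in V_k}\lambda_v=r_k(0)$. So $r(0)\le1$, and both sides of \eqref{eq:fluid} vanish.

Let $q\ne0$, and write $m=m(q)$ and $P_k=P_k(q)$. By Lemmas \ref{lem:mixture} and \ref{lem:order}, each $A$ with $y_{k,A}>0$ contains $P_k$ and is an initial segment of the ranking of $V_k$. If $n_k>m$, the node of rank $m+1$ is empty, and it lies outside such an $A$ exactly when $|A|\le m$. Equation \eqref{eq:qy} for this node reads
\[
Y_k=r_k+(1-r_k)\sum_{|A|\le m}y_{k,A}.
\]
This also holds if $n_k\le m$, since then $r_k=0$.

If part $k$ is full, the sum reduces to $y_{k,P_k}$, and $r_k=\lambda^*(P_k)$. If it is not full, some other part has at least $m$ nodes, so $|A|\le\min(m,n_k)\le n_2$ in the sum. Since $an_2<1$, Lemma \ref{lem:short} shows that the sum is zero. Therefore
\begin{equation}\label{eq:Y}
Y_k-r_k=\ind_{k\text{ full}}\,(1-\lambda^*(P_k))\,y_{k,P_k}\ge0,
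\end{equation}
where the sign holds because $y_{k,P_k}=0$ if $\lambda^*(P_k)\ge1$. These terms sum to $1-r$, so $r\le1$.

If $r=1$, or if only one part is full, \eqref{eq:Y} gives $Y_k=\phi_k(q)$. Otherwise all $r_k$ are smaller than $1$, and Lemma \ref{lem:flux} shows that the terms \eqref{eq:Y} are proportional to $w_k(q)$. Again $Y_k=\phi_k(q)$.

If $v\in P_k$, then \eqref{eq:qy} gives $q_v'=\lambda_v-\phi_k(q)$. If $v\in V_k\setminus P_k$, then $q_v'=0\ge\lambda_v-\phi_k(q)$ by \eqref{eq:balance}. This is \eqref{eq:fluid}.
\end{proof}

\section{Sharing of the channel near the boundary}\label{sec:sharing}

\subsection{Proof of Lemma \ref{lem:order}}

Let $\psi$ be smooth and convex, with $\psi=0$ on $(-\infty,1]$ and $\psi'=1$ on $[2,\infty)$. For an integer $R\ge1$, let $F=R\,\psi((Q_u-Q_v)/R)$. Its jumps are at most $1$, it differs from $(Q_u-Q_v)^+$ by at most $2R$, and
\[
LF\le\psi'\Big(\frac{Q_u-Q_v}R\Big)\big(\lambda_u-\lambda_v-\sigma_u\ind_{Q_u>0}+\sigma_v\ind_{Q_v>0}\big)+\frac CR ,
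\]
with $C$ independent of $R$. The factor $\psi'$ lies in $[0,1]$ and vanishes unless $Q_u>R$. When $Q_u>R$, the bracket is at most $0$ if $\xi\ne k$, at most $1$ if $\sigma_u=0$, and at most $-\ind_{Q_v=0}$ if $\sigma_u=1$. Hence
\[
LF\le\ind\{\xi=k,\ Q_u>R,\ \sigma_u=0\}-\ind\{\sigma_u=1,\ Q_u\ge2R,\ Q_v=0\}+C/R .
\]
The sets involved are open and closed in $E^{V_k}$. Apply \eqref{eq:dynkin} on a deterministic interval, divide by $N$ and pass to the limit. For almost every $t$,
\[
\frac{\mathrm d}{\mathrm dt}(q_u-q_v)^+\le\nu_{k,t}(x_u>R,\ \sigma_u=0)-\nu_{k,t}(\sigma_u=1,\ x_u\ge2R,\ x_v=0)+C/R .
\]
The left-hand side vanishes almost everywhere on $\{q_u=0\}$. Where $q\ne0$, Lemma \ref{lem:mixture} shows that the right-hand side tends, as $R\to\infty$, to
\[
-\sum_{A\ni u,\ A\not\ni v}y_{k,A}(t)\,\mu^A(x_v=0).
\]
Since $\mu^A(x_v=0)>0$ for $v\notin A$, the lemma follows.\qed

\subsection{Proof of Lemma \ref{lem:short}}

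Take a window for a set $P$ of $m$ nodes of one part, and let $W=\prod_{v\in V_\xi}(1+Q_v)^a$. Consider the event that, during one unit of time, the active nodes deactivate one after the other and no other jump occurs. The total jump rate is bounded and $\Psi_-(x)\ge\frac12(1+x)^{-a}$, so this event has probability at least $c/W$ from any state. Thus $\mathbb P(\sigma(s+1)=\mathbf 0\mid\mathcal F_s)\ge c/W(s)$. Integrating over the window and using Lemma \ref{lem:idle},
\[
c\,\E\langle1/W\rangle\le\E I+1\le C(N^{1-am}+1).
\]
Keep only the times when $\xi=l$ and $Q_v=0$ for all $v\in V_l\setminus A$. For every $\eta>0$ and $N\ge1/\eta$, we obtain
\[
\E\int_{t_1}^{\tau/N}\frac{\ind\{\xi(Nt)=l,\ Q^N_v(t)=0\text{ on }V_l\setminus A\}}{\prod_{v\in A}(Q^N_v(t)+\eta)^a}\dd t\le C\big(N^{a(|A|-m)}+N^{a|A|-1}\big),
\]
with $C$ independent of $\eta$. The right-hand side is bounded, and tends to zero if $|A|<m$. Let $N\to\infty$ using Fatou's lemma, and then let $\eta\downarrow0$. On the event that the window is valid,
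\[
\int_{t_1}^{t_2}\nu_{l,t}(x_v=0\text{ on }V_l\setminus A)\prod_{v\in A}q_v(t)^{-a}\dd t
\]
is finite, and is zero if $|A|<m$. Here $0^{-a}=\infty$ and $0\cdot\infty=0$. Now $\mu^A$ gives positive mass to $\{x_v=0\text{ on }V_l\setminus A\}$. So $y_{l,A}=0$ almost everywhere on $[t_1,t_2]$ if $|A|<m$. If $|A|=m$, it vanishes at almost every time at which $q_v=0$ for some $v\in A$.\qed

\subsection{Proof of Lemma \ref{lem:flux}}

Two different parts have at least $m$ nodes, so $m\le n_2$ and $N^{1-am}\to\infty$. Take a window for $P\cup P'$. Write $X\approx X'$ if $\E|X-X'|=o(N^{1-am})$. We will express the idle time $I$ in terms of part $k$ alone. By Lemma \ref{lem:idle}, $\E I=O(N^{1-am})$.

We first show that, during most of the idle time, all the queues outside the owner are long.

\begin{lemma}\label{lem:waiting}
For every $R$, we have $\big\langle\ind\{\sigma=\mathbf 0,\ \min_{v\notin V_\xi}Q_v\le R\}\big\rangle\approx0$.
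\end{lemma}
\begin{proof}
Consider the idle periods that start in $[Nt_1,\tau)$. A period in progress at $Nt_1$ is regarded as starting at that time. The mean number of these periods is at most $1+n\E I=O(N^{1-am})$. Call a period \emph{$R$-bad} if, when it starts, some node outside $V_\xi$ has at most $R$ jobs. Let
\[
\alpha_R=\limsup_{N\to\infty}N^{am-1}\,\E[\text{number of $R$-bad periods}].
\]
Then $\alpha_R$ increases to a finite limit $\alpha$ as $R\to\infty$. During an idle period the owner is fixed and the queues do not decrease, and its conditional mean length is at most $2/n$. So it suffices to prove $\alpha=0$.

Fix $R'\ge R$ and $N>R'/\epsilon$. Let $v$ be the node whose activation ends a given idle period. Suppose that $v$ then has more than $R'$ jobs. The next idle period can be $R$-bad only if $v$ deactivates before every node outside its part has received more than $R$ new jobs. For any $s>0$, this has conditional probability at most
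\[
\sum_{u\in V}\mathbb P\big(\mathrm{Poisson}(\lambda_us)\le R\big)+\mathbb P\big(\mathrm{Poisson}(s)>R'/2\big)+s\Psi_-(R'/2).
\]
Let $\delta(R,R')$ be the infimum of this bound over $s$. It tends to $0$ as $R'\to\infty$.

Suppose that the given period is not $R'$-bad. Then either $v$ has more than $R'$ jobs, or $v$ belongs to the owner. In the second case no outside queue is served before the next idle period, which is therefore not $R$-bad.

Suppose that the given period is $R'$-bad. All activation rates lie in $[1/2,1]$, so with conditional probability at least $1/(2n)$ the node $v$ belongs to $P$. It then has at least $\epsilon N>R'$ jobs.

Summing over periods, we get
\[
\alpha_R\le\Big(1-\frac1{2n}\Big)\alpha_{R'}+C\delta(R,R').
\]
Letting $R'\to\infty$ and then $R\to\infty$ gives $\alpha=0$.
\end{proof}

Consequently, in integrals over the idle time, we may replace $\Psi_+(Q_v)$ by $1$ for $v\notin V_\xi$, with an error $\approx0$.

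We now apply \eqref{eq:dynkin} to three kinds of bounded functions $F$. In each case, the terms listed and Lemma \ref{lem:idle} show that
\[
\E\Big\langle\sum_{\rm jumps}(\text{rate})\,|\text{jump of }F|\Big\rangle=O(N^{1-am}).
\]
So the martingale has variance $O(N^{1-am})$, and $\langle LF\rangle\approx0$.

\medskip\noindent\textbf{Step 1: changes of owner.}
Let $I_k=\langle\ind\{\sigma=\mathbf 0,\xi=k\}\rangle$. For $F=\ind_{\xi=k}$,
\[
LF=\ind_{\sigma=\mathbf 0}\Big(\ind_{\xi\ne k}\sum_{v\in V_k}\Psi_+(Q_v)-\ind_{\xi=k}\sum_{v\notin V_k}\Psi_+(Q_v)\Big).
\]
Hence $n_k(I-I_k)\approx(n-n_k)I_k$, that is,
\begin{equation}\label{eq:s1}
I_k\approx\frac{n_k}nI .
\end{equation}

\noindent\textbf{Step 2: all the nodes of $P$ are inactive.}
Let $O=V_k\setminus P$. If $O$ is empty, functions on $E^O$ are constants and $\A_O=0$. For $D\subset P$, let $\chi_D$ be the indicator that $\xi=k$ and that $D$ is the set of inactive nodes of $P$. For $f\in C(E^O)$ and $0\le j\le m$, put
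\[
F_j^f=\sum_{D\subset P,\ |D|=j}\chi_D\,f(Z_O)\prod_{v\in P\setminus D}\Psi_-(Q_v),\qquad S_j(f)=\langle F_j^f\rangle .
\]
By Lemma \ref{lem:idle}, $\E\langle|F_j^f|\rangle\le CN^{-a(m-j)}T_{m-j}=O(N^{1-am})$.

Let $\omega(z)$ be the indicator that all the nodes of $O$ are inactive. Let $u(z)$ be the right-hand side of \eqref{eq:e} when the isolated chains start from $z\in E^O$. By the Feynman--Kac formula, $1-u=m\big(m+(n-n_k)\omega-\A_O\big)^{-1}1$. So $u$ is continuous and
\begin{equation}\label{eq:u}
(m-\A_O)u=(n-n_k)\,\omega\,(1-u).
\end{equation}
Also $u(z)=0$ as soon as one coordinate of $z$ equals $(\infty,1)$.

Take $F=F^u_m=\chi_Pu(Z_O)$. The contributions to $\langle LF\rangle$ are as follows.
\begin{itemize}
\item Jumps at the nodes of $O$ and activations in $P$, while $\chi_P=1$, contribute $\approx\langle\chi_P(\A_Ou-mu)\rangle$.
\item A change of owner from $k$ to another part contributes $\approx-(n-n_k)\langle\chi_P\,\omega u\rangle$, by Lemma \ref{lem:waiting}.
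\item The deactivation of the last active node of $P$ contributes $S_{m-1}(u)$.
\item A change of owner to $k$, through the activation of some $v\in O$, contributes $\approx0$. Indeed, the supremum of $u$ over $\{x_v>R,\sigma_v=1\}$ tends to $0$ as $R\to\infty$ by uniform continuity, and Lemma \ref{lem:waiting} handles the times when $Q_v\le R$.
\end{itemize}
Since $\langle\chi_P\,\omega\rangle=I_k$, equation \eqref{eq:u} yields
\begin{equation}\label{eq:s2}
S_{m-1}(u)\approx(n-n_k)I_k .
\end{equation}

\noindent\textbf{Step 3: some nodes of $P$ are inactive.}
Let $1\le j\le m-1$ and $F=F_j^f$. We sort the jumps by the number of inactive nodes of $P$ just before the jump.
\begin{itemize}
\item There are $j$ of them. Then the owner is $k$ and cannot change. Jumps at the nodes of $O$ contribute $S_j(\A_Of)$, and activations in $P$ contribute $\approx-jS_j(f)$. Deactivations in $P$ have rate $O(N^{-a})$, and queue jumps in $P$ multiply $F$ by $1+O(1/N)$. Both contribute $\approx0$.
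\item There are $j-1$ of them. Any of the $m-j+1$ active nodes of $P$ may deactivate, and its rate supplies the missing factor $\Psi_-$. The contribution is $(m-j+1)S_{j-1}(f)$.
\item There are $j+1$ of them. An activation in $P$, with or without a change of owner, contributes at most $CN^{-a(m-j)}T_{m-j-1}=O(N^{1-am-a})$ in $L^1$.
\end{itemize}
Therefore $S_j\big((j-\A_O)f\big)\approx(m-j+1)S_{j-1}(f)$. With $\mathcal R_j=j(j-\A_O)^{-1}$, this says that, for all $f\in C(E^O)$,
\[
S_j(f)\approx\frac{m-j+1}j\,S_{j-1}(\mathcal R_jf).
\]
The product of these coefficients over $1\le j\le m-1$ is $m$. Hence
\begin{equation}\label{eq:s3}
S_{m-1}(u)\approx m\,S_0(\tilde u),\qquad\tilde u=\mathcal R_1\cdots\mathcal R_{m-1}u ,
\end{equation}
where $\tilde u=u$ if $m=1$.

\medskip\noindent\textbf{Step 4: conclusion.}
The operators $\mathcal R_j$ preserve integrals against invariant measures of $\A_O$. So for $A\supset P$ we have $\mu^A(\tilde u)=\mu^A(u)$. This equals $e(P)$ if $A=P$, and $0$ otherwise. Moreover $N^a\Psi_-(Nq_v)\to q_v^{-a}$, uniformly for $q_v\ge\epsilon$. By Lemma \ref{lem:mixture}, on the event that the window is valid,
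\[
N^{am-1}S_0(\tilde u)\to e(P)\int_{t_1}^{t_2}\frac{y_{k,P}(t)}{\prod_{v\in P}q_v(t)^a}\dd t .
\]
Combining this with \eqref{eq:s1}, \eqref{eq:s2}, \eqref{eq:s3} and \eqref{eq:kappa}, we find that on the same event
\[
N^{am-1}I\to\int_{t_1}^{t_2}\frac{(1-\lambda^*(P))\,y_{k,P}(t)}{\kappa(P)\prod_{v\in P}q_v(t)^a}\dd t\qquad\text{in probability.}
\]
The same argument applies to $(l,P')$, with the same window and the same $I$. The two integrals thus agree on every valid window, which proves Lemma \ref{lem:flux}.\qed

\section{Conclusion and future research}

As long as all queues are macroscopic, the fluid limit is now known for every graph and every exponent. Two questions about the boundary remain.

\subsection{Other interference graphs}

Our analysis at zero uses two properties of complete multipartite graphs: the nodes of the owner do not interact, and every change of owner passes through the empty schedule. On a general graph, the queues that vanish on the fluid scale may interfere with one another. We do not know whether the limit is then deterministic, even for small $a$.

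\subsection{Larger exponents}

When $an_2\ge1$, Theorem \ref{thm:main} stops at the first vanishing queue. We expect a random polling phase to follow, as in the informal description given in \cite{GBW} for $a>1$. Continuing the limit through an accumulation of switching times is left open.

\appendix
\section{Proof of Lemma \ref{lem:unique}, uniqueness of fluid solutions}\label{app}

The equation is autonomous and its solutions are continuous. So it suffices to show that two solutions $q,\tilde q$ started from $q^0$ agree on some interval $[0,\delta]$. Choose $\delta$ so that the coordinates that are positive at time $0$ stay positive on $[0,\delta]$ for both solutions.

Fix a ranking of each part for the state $q^0$. Let $\ell_{k,j}$ be $\infty$ if the node of rank $j$ in $V_k$ is positive at time $0$, its arrival rate if it is empty at time $0$, and $0$ if $j>n_k$. It is non-increasing in $j$. Put
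\[
\Lambda_j=\sum_k\ell_{k,j},\qquad M=\min\{j\ge0:\Lambda_{j+1}\le1\},\qquad m(t)=m(q(t)).
\]

\emph{The ranking is preserved.} Let $u,v\in V_k$ be empty at time $0$, with $\lambda_u\le\lambda_v$. Almost everywhere on $\{q_u>q_v\}$, \eqref{eq:fluid} gives $q_u'=\lambda_u-\phi_k\le q_v'$. Hence $q_u\le q_v$ throughout. So on $[0,\delta]$ the set $P_k(q(t))$ is an initial segment of the fixed ranking, and $r_k(q(t))=\ell_{k,m(t)+1}$. The constraint $r\le1$ gives $m(t)\ge M$ for almost every $t\le\delta$.

\emph{We have $m(t)\le M$ on $[0,\delta]$.} Suppose that $\bar m=\max_{t\le\delta}m(t)>M$, so that $\Lambda_{\bar m}\le1$. Let $U$ be the sum of the coordinates of rank $\bar m$. Then $U(0)=0$, because $\Lambda_{\bar m}$ is finite. Where $U>0$ we have $m(t)=\bar m$ and $\sum_k\phi_k=1$. At almost every such time, part $k$ contributes $\ell_{k,\bar m}-\phi_k$ to $U'$:
\begin{itemize}
\item if it is full, this is the first line of \eqref{eq:fluid};
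\item if it is not full and $n_k\ge\bar m$, then $\phi_k=\ell_{k,\bar m+1}\le\ell_{k,\bar m}$, and the second line applies;
\item if $n_k<\bar m$, both terms vanish.
\end{itemize}
So $U'=\Lambda_{\bar m}-1\le0$ almost everywhere on $\{U>0\}$. Therefore $U\equiv0$ on $[0,\delta]$, which contradicts the definition of $\bar m$.

\emph{Contraction.} Thus $m(t)=M$ almost everywhere on $[0,\delta]$, and the same holds for $\tilde q$. If $M=0$, both solutions vanish. Let $M\ge1$, and let $H_k$ consist of the nodes of $V_k$ of rank at most $M$. The other nodes stay empty, and $r_k=\ell_{k,M+1}$ almost everywhere.

If $v\in H_k$ is empty at a time when $m(t)=M$, then part $k$ is not full and $\phi_k=\ell_{k,M+1}\le\lambda_v$. Hence $q_v'=\lambda_v-\phi_k$ almost everywhere, for all $v\in H_k$. With $X_k(t)=\int_0^t\phi_k(q(s))\dd s$, we get
\[
q_v(t)=q_v^0+\lambda_vt-X_k(t)\quad(v\in H_k),\qquad
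w_k(q(t))=\ind_{n_k\ge M}\,\kappa(H_k)\prod_{v\in H_k}q_v(t)^a ,
\]
the second identity holding almost everywhere. The same formulas hold for $\tilde q$, with $\tilde X_k$ defined likewise.

Let $\mathcal K(t)=\{k:X_k(t)>\tilde X_k(t)\}$. Then $w_k(q)\le w_k(\tilde q)$ for $k\in\mathcal K$, and $w_k(q)\ge w_k(\tilde q)$ for $k\notin\mathcal K$. Both total weights are positive almost everywhere, so
\[
\frac{\mathrm d}{\mathrm dt}\sum_k(X_k-\tilde X_k)^+=(1-\Lambda_{M+1})\left(\frac{\sum_{k\in\mathcal K}w_k(q)}{\sum_kw_k(q)}-\frac{\sum_{k\in\mathcal K}w_k(\tilde q)}{\sum_kw_k(\tilde q)}\right)\le0 .
\]
This is the usual $\ell^1$ contraction for order-preserving systems with a conserved sum \cite{CT}. It gives $X\le\tilde X$, and by symmetry $X=\tilde X$. Hence $q=\tilde q$ on $[0,\delta]$.\qed

\end{document}
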